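# An Order Based Upper Bound on Cache Hit Probability: The Worst-Case Value of Timestamps Is Θ(B^{-2/3}) for Independent Renewal Requests with Monotone Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hazard rate (HR) bound of Panigrahy, Nain, Neglia and Towsley limits the hit probability of every non-anticipative caching policy. It is computed from exact request times, while policies such as LRU, FIFO and LFU see only the order of the requests. We determine how far the bound can be lowered for policies that see only the order, with prefetching free as it is in the HR bound. Suppose that requests form independent stationary renewal processes with monotone hazard rates, and that the cache is $B$ times as large as the largest object. We prove that the bound can be lowered by at most $CB^{-2/3}$. The constant $C$ does not depend on the catalog, the object sizes or the inter-request distributions. We construct examples that attain this order. When hazard rates cross each level at most $r\le B$ times and mean residual lives are at most a fixed multiple $\kappa\ge3$ of the means, the worst-case gap is $\Theta((r/B)^{2/3})$.

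## 1 Introduction

An upper bound on hit probability tells a cache designer how much a better policy could gain. The answer depends on what the policy observes. LRU, FIFO, RANDOM, LFU and GDSF never read a clock. A bound that uses timestamps may therefore promise gains that no policy of their kind can deliver.

### 1.1 Hazard rate upper bound

Panigrahy et al. [1] rank objects by the ratio of their current hazard rate to their size. They prove that no non-anticipative policy beats the rule that always stores the top-ranked objects. They compare this HR bound with clock-free policies on six families of renewal traffic: exponential, generalized Pareto, hyperexponential, uniform, Gamma and Erlang. All six have monotone hazard rates.

The HR rule needs the time since the last request for each object, and it is not clear that the order of requests can replace this information. With $n$ equally popular objects, about $n$ requests separate two requests for the same object. Counting them can give an error of order $\sqrt n$, which may be far larger than the cache. Heavy tails make counting less reliable still. This leads to our question. *How much can the HR bound be improved for policies that have no timestamps?*

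### 1.2 Our approach: order based upper bound

The best possible bound for such policies ranks objects by their probability of being requested next, given the earlier identifiers. We call it the *order based* (OB) bound. Computing it means averaging over all unobserved request times, so we compare it with HR indirectly.

We show that a short message, together with the identifiers, determines all request times approximately. If the OB cache were often wrong, a gambler holding this message could win more than its entropy by betting against that cache. Roughly, an accuracy of $D$ requests costs $D^{-2}$ nats per request and leaves $D$ objects in doubt, each worth $1/B$. The two terms balance at $D=B^{1/3}$.

Our contributions, all for independent stationary renewal requests, are as follows.

1. For monotone hazard rates, the two bounds differ by $O(B^{-2/3})$. This holds for equal and variable sizes, and needs no moment beyond the mean (Theorem 1).
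2. For every integer $B$, we construct $2B$ equal size objects with monotone hazard rates for which the gap is $\Omega(B^{-2/3})$ (Theorem 2).
3. We extend both results to hazard rates with $r$ crossings, assuming bounded mean residual life (Theorems 2 and 3).

Section 2 defines the two bounds. Section 3 bounds their gap, and Section 4 gives the examples and the extension. Section 5 discusses related work and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 Order Based Upper Bound

### 2.1 Objects and request processes

There are $n$ objects with sizes $s_i\in(0,1]$, and a cache of capacity $B$ with $1\le B\le\sum_i s_i$. A cache state is a vector $x\in[0,1]^n$ with $\sum_i s_ix(i)=B$. A request for object $i$ earns $x(i)$ hits. Put
$$V(y)=\max_x\sum_i x(i)y_i .$$
The maximum is attained by filling the cache in decreasing order of $y_i/s_i$. If all sizes are one and $B$ is an integer, no object is split.

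The objects are requested according to independent stationary renewal processes. The inter-request time $X_i$ has a density, a finite mean $1/\lambda_i$ and survival function $\bar F_i$. Its hazard function $\eta_i$ is defined on the *possible ages* $\{a>0:\bar F_i(a)>0\}$. We call $\eta_i$ *monotone* if it is nonincreasing (DHR) or nondecreasing (IHR). Both kinds may occur in one catalog. We choose the time unit so that $\sum_i\lambda_i=1$.

Let $A_i(t)$ be the time since the last request for $i$ strictly before $t$. It has density $\lambda_i\bar F_i$. The hazard rate of object $i$ is $\lambda_i^*(t)=\eta_i(A_i(t))$, and $\mathbb E\lambda_i^*(t)=\lambda_i$. The stationary HR bound is
$$h^{HR}=\mathbb E\,V(\lambda^*(0)).$$
This is the bound HR-E of [1] for equal sizes and HR-VC for variable sizes.

Let $0<T_1<T_2<\cdots$ be the request times and $R_k$ the object requested at $T_k$. Let $N_i(t)$ count the requests for $i$ in $(0,t]$, and put $N=\sum_iN_i$. We use the following standard facts [1, 10].

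- Given $T_k$ and the full history before it, $R_k=i$ with probability $p_k(i)=\lambda_i^*(T_k)/\sum_j\lambda_j^*(T_k)$.
- For predictable $f$, we have $\mathbb E\int f\,dN_i=\mathbb E\int f\lambda_i^*\,dt$ (the smoothing formula).
- $\mathbb E|N(T)-T|=o(T)$.

We write $\lesssim$ for an inequality up to an absolute constant. Entropies $H$ are in nats.

### 2.2 Hit probability without timestamps

A policy $\pi$ is *order based* if its state $x_k$ at request $k$ depends only on $R_1,\dots,R_{k-1}$ and on independent randomness. It may know all distributions and, like the HR rule, may prefetch freely. Define
$$h^\pi=\limsup_{K\to\infty}\frac1K\,\mathbb E\sum_{k\le K}x_k(R_k).$$
Let $q_k(i)=\mathbb P(R_k=i\mid R_1,\dots,R_{k-1})$. The OB rule fills the cache in decreasing order of $q_k(i)/s_i$.

**Lemma 1 (Order based bound).** *Every order based policy satisfies $h^\pi\le h^{OB}\le h^{HR}$.*

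*Proof.* Given the earlier identifiers, request $k$ earns at most $V(q_k)$ in expectation, with equality under OB. This proves the first inequality.

For the second, let $x_t$ be the state that OB uses for the first request at or after $t$. Put
$$G(t)=V(\lambda^*(t))-\sum_ix_t(i)\lambda_i^*(t)\ge0 .$$
The smoothing formula and $\mathbb E|N(T)-T|=o(T)$ give
$$h^{HR}-h^{OB}=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^TG(t)\,dt,\tag{1}$$
which is nonnegative. ∎

OB is itself order based. Hence (1) is exactly the amount by which the HR bound can be improved for this class.

## 3 Monotone Hazard Rates

Represent object $i$ by an interval $\Omega_i$ of length $s_i$. Let $\Omega$ be the disjoint union of these intervals, with Lebesgue measure $|\cdot|$. At time $t$, the function $\rho$ equals $\rho_i=\lambda_i^*(t)/s_i$ on $\Omega_i$. The OB cache is a set $S\subset\Omega$ of measure $B$, and it earns hits at rate $\int_S\rho$.

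Put $\theta=16/B$. An object is *cold* when $\rho_i\le\theta$, and *hot* otherwise. Define
$$w_i=\sup\{\bar F_i(a):\eta_i(a)\le s_i\theta\},\qquad m=\sum_i\lambda_iw_i\le1,$$
with $\sup\emptyset=0$. At cold ages, the density of $A_i$ is at most $\lambda_iw_i$.

### 3.1 A clock with a short description

A *clock of resolution $\delta$ and cost $\ell$* consists, for each horizon $T$, of a discrete random message $\Xi_T$ and estimates $\hat t_k=\hat t_k(\Xi_T,R_1,\dots,R_{k-1})$ such that
$$|\hat t_k-T_k|\le2\delta\ \text{ whenever }T_k\le T,\qquad \limsup_{T\to\infty}H(\Xi_T)/T\le\ell .$$
The message may depend on the whole trajectory, including the future. It is used only in the proof, and no policy receives it.

**Lemma 2 (Cost of a clock).** *Suppose that all hazard rates are monotone. For every $D\in[1,B]$ there is a clock with $m\delta\le D$ and*
$$\ell\lesssim\frac1{D^2}+\frac1{D\sqrt B}.$$

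The proof is in Appendix 7.1. It measures time by the weighted count $\sum_iw_iN_i(t)$, in which a whole burst of hot requests has expected weight of order one.

Let $\tau<\infty$ be the first time by which every object has been requested after time $0$. At a request with $\tau<T_k\le T$, subtracting two clock readings estimates each age to within $4\delta$. Let $L_i$ and $U_i$ be the infimum and supremum of $\eta_i/s_i$ over possible ages within $4\delta$ of this estimate. Let $\rho_i^-$ and $\rho_i^+$ be the infimum and supremum over possible ages within $8\delta$ of the true age. Then
$$\rho^-\le L\le\rho\le U\le\rho^+.\tag{2}$$
The values $L,U$ are computable from the message and the earlier identifiers. The triples $(\rho_i^-,\rho_i,\rho_i^+)$ are stationary, are independent across objects, and do not involve the message.

The cold objects whose position relative to a level $y$ is in doubt have total size
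$$\Delta(y)=\bigl|\{\rho\le\theta,\ \rho^-\le y<\rho^+\}\bigr| .$$
By monotonicity, object $i$ contributes only if its age is cold and lies in a fixed interval of length $16\delta$. So $\mathbb E\Delta(y)\le16m\delta\le 16D$. Moreover, $\Delta(y)$ is a sum of independent terms in $[0,1]$, so $\mathbb Ee^{\Delta(y)}\le e^{(e-1)16D}$. For every finite set $\mathcal Y$ of levels, Jensen's inequality now gives
$$\mathbb E\Delta(y)\le16D,\qquad \mathbb E\max_{y\in\mathcal Y}\Delta(y)\le28D+\log|\mathcal Y|.\tag{3}$$

### 3.2 Betting against the order based cache

Write $\langle\Psi\rangle=\limsup_TT^{-1}\mathbb E\int_0^T\Psi(t)\,dt$. Call a predictable process $\Psi$ *admissible* if $|\Psi|$ is bounded by a stationary integrable process and $\Psi\le0$ whenever all hazard rates vanish.

**Lemma 3 (Value of a clock).** *Fix a clock of cost $\ell$ and $\varepsilon\in(0,1/2]$. At request $k$, let $S^+\subset\Omega\setminus S$ and $S^-\subset S$ be sets of equal measure, determined by the message and $R_1,\dots,R_{k-1}$. Let $\Psi$ be admissible. Suppose that, for every $T$ and every request with $\tau<T_k\le T$,*
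$$\Psi(T_k)\le\frac{\varepsilon}{1+\varepsilon}\int_{S^+}\rho-\frac{\varepsilon}{1-\varepsilon}\int_{S^-}\rho .\tag{4}$$
*Then $\langle\Psi\rangle\le2\ell$.*

*Proof.* Fix a value $\xi$ of the message, and run the selection with this value whatever the trajectory. Put $b_k=0$ if $T_k\le\tau$, an event determined by the earlier identifiers. Otherwise put
$$b_k(i)=\varepsilon\,\frac{|S^+\cap\Omega_i|-|S^-\cap\Omega_i|}{s_i}\in[-\varepsilon,\varepsilon].$$
Exchanging $S^-$ for $S^+$ gives a feasible state. Since OB is optimal for $q_k$, we have $\sum_iq_k(i)b_k(i)\le0$.

Let $K=\lfloor T\rfloor$ and define
$$\gamma_k=\sum_ip_k(i)\frac{b_k(i)}{1+b_k(i)},\qquad M_\xi=\prod_{k\le K}(1+b_k(R_k)),\qquad M'_\xi=\prod_{k\le K}\frac{e^{\gamma_k}}{1+b_k(R_k)} .$$
Conditioning successively on the earlier identifiers gives $\mathbb EM_\xi\le1$. Given $T_k$ and the full history before it, the $k$th factor of $M'_\xi$ has mean $e^{\gamma_k}(1-\gamma_k)\le1$. Hence $\mathbb EM'_\xi\le1$ too.

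Let $\mu$ be the law of $\Xi=\Xi_T$. By Jensen's inequality,
$$\mathbb E\log\bigl(\mu(\Xi)M_\Xi\bigr)\le\log\mathbb E\sum_\xi\mu(\xi)M_\xi\le0 .$$
Thus $\mathbb E\log M_\Xi\le H(\Xi)$, and the same holds for $M'$. Adding the two bounds shows that, with the true message,
$$\mathbb E\sum_{k\le K}\gamma_k\le2H(\Xi).$$
Since $|\gamma_k|\le1$, replacing $K$ by $N(T)$ changes the left side by $o(T)$.

Because $1-\varepsilon\le1+b_k(i)\le1+\varepsilon$, the right side of (4) is at most $\gamma_k\sum_j\lambda_j^*(T_k)$. The smoothing formula therefore yields
$$\mathbb E\int_0^T\Psi(t)\,\mathbf 1\Bigl\{t>\tau,\ \sum_j\lambda_j^*(t)>0\Bigr\}dt\le2H(\Xi)+o(T).$$
By admissibility, removing the indicator increases the left side by at most $o(T)$. ∎

### 3.3 Gap between the two bounds

**Theorem 1 (Largest possible improvement).** *There is an absolute constant $C$ such that, for independent stationary renewal requests with monotone hazard rates and sizes at most one,*
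$$h^{HR}-h^{OB}\le CB^{-2/3}.$$

*Proof.* We may assume $B\ge512$.

*Step 1: splitting the gap.* Define
$$I(y)=|S\cap\{\rho\le y\}|,\qquad O(y)=|\{y<\rho\le\theta\}\setminus S|.$$
Integrating over level sets gives
$$G=\int_0^\infty\min\bigl(I(y),\,|\{\rho>y\}\setminus S|\bigr)\,dy\le G_{\rm hot}+G_{\rm cold},$$
where
$$G_{\rm hot}=\int_{\{\rho>\theta\}\setminus S}\rho,\qquad G_{\rm cold}=\int_0^\theta\min(I(y),O(y))\,dy .$$

*Step 2: hot objects.* Take the clock of Lemma 2 with $D=B^{1/3}$. Its cost is $\lesssim B^{-2/3}$. Let $\mathcal E$ be the event $|\{\rho^+>\theta/4\}|\le B$. Markov's inequality and (3) give
$$\mathbb E|\{\rho^+>\theta/4\}|\le4/\theta+\mathbb E\Delta(\theta/4)\le B/4+16D\le B/2.$$
This measure is a sum of independent terms in $[0,1]$. If $\mathcal E$ fails, the objects other than $i$ contribute more than $B-1$ to it. Independence and Chebyshev's inequality then give
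$$\mathbb E[G_{\rm hot}\mathbf 1_{\mathcal E^c}]\le\sum_i\mathbb E[\lambda_i^*\mathbf 1_{\mathcal E^c}]\le\frac{B/2}{(B/2-1)^2}\lesssim\frac1B .$$

Let $S^+=\{U>\theta\}\setminus S$, and let $S^-$ be a subset of $S\cap\{U\le\theta/4\}$ of the same measure. If there is no such subset, take both sets empty. On $\mathcal E$ the subset exists, because (2) gives
$$|S\cap\{U\le\theta/4\}|=B-|S\cap\{U>\theta/4\}|\ge|\{U>\theta/4\}\setminus S| .$$
With $\varepsilon=1/3$, the right side of (4) is at least $\int_{S^+}(\rho/4-\theta/8)$. The integrand is at least $\rho/8$ on the hot part of $S^+$. The cold part has measure at most $\Delta(\theta)$. So Lemma 3 applies with
$$\Psi=\tfrac18\bigl(G_{\rm hot}\mathbf 1_{\mathcal E}-\theta\Delta(\theta)\bigr).$$
It follows that $\langle G_{\rm hot}\rangle\lesssim\ell+D/B+1/B\lesssim B^{-2/3}$.

*Step 3: cold objects.* Small ranking errors are less profitable to bet against, so they need cheaper clocks. We use one clock for each scale of error. Put $j_0=\lfloor\frac23\log_2B\rfloor$, $g_j=\theta2^{-j}$ and
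$$W_j=\max_{a=0,\dots,2^j-1}\min\bigl(I(ag_j),\,O((a+1)g_j)\bigr).$$
The function $I$ is nondecreasing and $O$ is nonincreasing. Hence, for $0<z\le B$, the set $\mathcal I_z=\{y\in[0,\theta]:\min(I(y),O(y))\ge z\}$ is an interval. If its length exceeds $2g_j$, it contains two consecutive multiples of $g_j$, and then $W_j\ge z$. Its length is at most $2g_1$, so
$$|\mathcal I_z|\le2g_{j_0}+\sum_{j=2}^{j_0}2g_j\mathbf 1\{W_j\ge z\}.$$
Integrating over $z$ gives
$$G_{\rm cold}\le2Bg_{j_0}+2\sum_{j=2}^{j_0}g_jW_j.\tag{5}$$

Fix $j$, write $g=g_j$, and take the clock with $D=B^{1/3}2^{3j/4}\le B$. At each request, choose $y\in\{0,g,\dots,\theta-g\}$ to maximize the smaller of the measures of
$$\{L>y+g\}\setminus S\qquad\text{and}\qquad S\cap\{U\le y\}.$$
Call this maximum $\hat W$. Let $S^+$ and $S^-$ be subsets of these two sets, each of measure $\hat W$. By (2),
$$\hat W\ge W_j-\max_{0\le a\le2^j}\Delta(ag).$$
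With $\varepsilon=g/(4\theta)$, the right side of (4) is at least
$$\hat W\varepsilon\Bigl(\frac{y+g}{1+\varepsilon}-\frac y{1-\varepsilon}\Bigr)=\hat W\varepsilon\,\frac{g-\varepsilon(2y+g)}{1-\varepsilon^2}\ge\frac{g^2}{8\theta}\hat W .$$
Apply Lemma 3 with $\Psi=\frac{g^2}{8\theta}(W_j-\max_a\Delta(ag))$. By (3) and Lemma 2,
$$\begin{aligned}g_j\langle W_j\rangle&\lesssim2^j\Bigl(\frac1{D^2}+\frac1{D\sqrt B}\Bigr)+\frac{D+j}{2^jB}\\&\lesssim B^{-2/3}2^{-j/2}+B^{-5/6}2^{j/4}+B^{-2/3}2^{-j/4}.\end{aligned}\tag{6}$$
Since $2^{j_0/4}\le B^{1/6}$, the sum over $j\le j_0$ is $O(B^{-2/3})$. Also $2Bg_{j_0}\le64B^{-2/3}$. Hence (5) gives $\langle G_{\rm cold}\rangle\lesssim B^{-2/3}$, and (1) completes the proof. ∎

**Remark (Indivisible objects).** OB splits at most one object $i$. Every cached object has a ratio at least $q_k(i)/s_i$, so $q_k(i)\le s_i/B\le1/B$. Dropping this object loses at most $1/B$. Theorem 1 therefore also holds for order based policies that store only whole objects.

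For equal sizes, the distributions need not be known either.

**Corollary 1.** *Under the assumptions of Theorem 1, with unit sizes and integer $B$, the prefetcher of Krishnan and Vitter [5] has long-run hit probability at least $h^{HR}-CB^{-2/3}$. It sees only identifiers and is given no distributions.*

The proof is in Appendix 7.2.

## 4 Specific Request Arrival Processes

### 4.1 Two-level hazard rates

Fix integers $1\le r\le B$ and take $2B$ objects of size one. In this subsection we do not normalize the total request rate.

- Objects $B+1,\dots,2B$ have Poisson requests of rate $2$.
- Objects $1,\dots,B$ have a hazard function $\eta$ with values in $\{1,3\}$. It switches value exactly at the ages $a_j=1+j/r$, for $j=0,\dots,r-1$.

For $r=1$, the catalog is DHR if $\eta$ starts at $3$ and IHR if it starts at $1$.

**Theorem 2 (Lower bound).** *For this catalog,*
$$h^{HR}-h^{OB}\ge\frac{e^{-6}}{2000}\Bigl(\frac rB\Bigr)^{2/3}.$$
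*In particular, Theorem 1 is tight up to its constant, both for DHR and for IHR requests.*

*Proof.* At most $B$ hazard rates exceed $2$, and exactly $B$ equal $2$. Therefore
$$G(t)=\sum_{i\le B}\bigl|x_t(i)-\mathbf 1\{\lambda_i^*(t)=3\}\bigr| .$$
Fix $i\le B$ and let $d(t)$ be the expectation of the $i$th term. Put
$$\epsilon=\frac{(B^2r)^{-1/3}}{100},\qquad u=\sqrt{\epsilon/r}.$$
Then $\epsilon<1/r$ and $u+\epsilon<1$. Fix $t\ge0$. We first show that the order of the other objects' requests cannot reliably distinguish time $t+u$ from time $t+u+\epsilon$.

Let $\mathsf P$ be the law of all streams other than $i$, up to time $t+u$. To obtain a second law $\mathsf P'$, run these streams up to $t+u+\epsilon$ and compress $(t,t+u+\epsilon]$ linearly onto $(t,t+u]$. Compression preserves the order of requests, and the two laws agree up to time $t$.

Consider a path on which an object has age $A$ at time $t+v$, with $0<v\le u$. Its intensity is $Y=\eta_l(A)$ under $\mathsf P$, where $l$ is its index. Under $\mathsf P'$ it is
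$$Y'=(1+\epsilon/u)\,\eta_l(A'),\qquad A'=A+(\epsilon/u)\min(A,v)\in[A,A+\epsilon].$$
Since $Y'\ge1$,
$$Y\log\frac Y{Y'}-Y+Y'\le(Y-Y')^2\le8\cdot\mathbf 1\{\text{some }a_j\in[A,A+\epsilon]\}+18\frac{\epsilon^2}{u^2}.$$
Under $\mathsf P$ the age has density at most $3$, so the indicator has mean at most $3r\epsilon$. By the likelihood formula for point processes [10], the relative entropy is the expected integral of the left side, summed over objects. Thus
$$\mathrm{KL}(\mathsf P\|\mathsf P')\le2Bu\Bigl(24r\epsilon+18\frac{\epsilon^2}{u^2}\Bigr)=84B\sqrt r\,\epsilon^{3/2}=0.084 .$$
By Pinsker's inequality, the total variation distance is less than $1/2$.

Now consider the event $A_i(t+u+\epsilon)\in\bigcup_j(a_j,a_j+\epsilon)$. These ages are at most $2$, where the age density is at least $e^{-6}$. So the event has probability at least $e^{-6}r\epsilon$. On this event, object $i$ is not requested in $[t,t+u+\epsilon)$, and its hazard rates at $t+u$ and $t+u+\epsilon$ differ.

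Condition on a realization of stream $i$ in this event. By independence, the other streams keep their law. The decisions $x_{t+u}(i)$ and $x_{t+u+\epsilon}(i)$ are then the same $[0,1]$-valued function of a path drawn from $\mathsf P$ and from $\mathsf P'$, respectively. Their means differ by at most $1/2$, while the correct decisions differ by $1$. Hence
$$d(t+u)+d(t+u+\epsilon)\ge\tfrac12e^{-6}r\epsilon .$$
Average over $t$ and sum over $i\le B$. The long-run mean of $G$ is at least $Be^{-6}r\epsilon/4$. Dividing by the total request rate, which is at most $5B$, gives the claim. ∎

For $r=B$ the gap stays bounded away from zero as the cache grows. So Theorem 1 fails without a restriction on the shape of the hazard rates.

### 4.2 Hazard rates with several crossings

Say that $\eta_i$ has *at most $r$ crossings* if, for every $y$, the function $a\mapsto\mathbf 1\{\eta_i(a)>y\}$ changes value at most $r$ times. We also assume a bound on the mean residual life:
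$$e_i(a):=\mathbb E[X_i-a\mid X_i>a]\le\kappa/\lambda_i\quad\text{for all possible ages }a.\tag{7}$$

**Theorem 3.** *Let $1\le r\le B$. For independent stationary renewal requests with at most $r$ crossings, satisfying (7), and sizes at most one,*
$$h^{HR}-h^{OB}\le C_\kappa(r/B)^{2/3},$$
*where $C_\kappa$ depends only on $\kappa$. For each $\kappa\ge3$ and integers $r\le B$, this order is attained.*

*Proof.* Set $w_i=1$ for all $i$, so that $m=1$. Appendix 7.1 proves Lemma 2 for these weights, with a constant depending on $\kappa$. Lemma 3 does not use monotonicity. A doubtful age now lies in one of $r$ intervals of length $16\delta$, so (3) holds with $rD$ in place of $D$.

Put $B'=B/r$, which we may assume is at least $512$. Repeat the proof of Theorem 1 with the same $\theta$, but use $B'$ in the choices of $D$ and $j_0$. In Step 2 we have $16rD\le B/4$. In Steps 2 and 3, each term $D/B$ becomes $rD/B=D/B'$, and $1/\sqrt B\le1/\sqrt{B'}$. The final estimates of both steps therefore hold with $B'$ in place of $B$.

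The catalog of Theorem 2 has $r$ crossings, $e_i(a)\le1$ and $\lambda_i\le3$. This proves the last claim. ∎

## 5 Related Literature

The HR bound is due to Panigrahy et al. [1]. Carrasco, Ferragut and Paganini [2] formulate it through stochastic intensities and derive its large-catalog limit. For monotone hazard rates they connect it with timer based policies, building on [3]. They also point out that classical analyses of the request sequence neglect timing information. Our results quantify that loss for finite systems. We know of no earlier uniform bound on it.

The OB rule is the optimal predictor in the pure prefetching model of Vitter and Krishnan [4, 5]. Our contribution is its comparison with HR. The closest earlier link between order and time is the approximation of LRU by a single timer common to all objects, proved asymptotically for independent stationary requests in [6]. Zheng and Lu [7] study the estimation of elapsed time from event order in physical systems.

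Several of our tools are classical. Side information is worth at most its entropy to a gambler; see Barron and Cover [8]. Our treatment of a message that depends on the future follows the usual argument for minimum description length estimators [9]. Lemma 2 uses Kolmogorov's dyadic chaining and a martingale decomposition of renewal counts of the kind studied in [11]. Theorem 2 uses Le Cam's two-point method.

## 6 Conclusion

For independent stationary renewal requests with monotone hazard rates, withholding timestamps lowers the HR bound by $\Theta(B^{-2/3})$ in the worst case, however large the catalog. On such traffic, a large gap between a clock-free policy and the HR bound in a large cache cannot be attributed to the missing clock alone. Our results concern additive differences in hit probability when prefetching is free, and we have not optimized the constants. We do not settle the corresponding question for policies that fetch only on demand.

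## References

[1] N. K. Panigrahy, P. Nain, G. Neglia, D. Towsley. A new upper bound on cache hit probability for non-anticipative caching policies. arXiv:2106.06457, 2021.

[2] M. Carrasco, A. Ferragut, F. Paganini. Optimal local storage policy based on stochastic intensities and its large scale behavior. arXiv:2412.00279, 2024.

[3] A. Ferragut, I. Rodríguez, F. Paganini. Optimizing TTL caches under heavy-tailed demands. *ACM SIGMETRICS*, 2016.

[4] J. S. Vitter, P. Krishnan. Optimal prefetching via data compression. *J. ACM* 43, 1996.

[5] P. Krishnan, J. S. Vitter. Optimal prediction for prefetching in the worst case. *SIAM J. Comput.* 27, 1998.

[6] B. Jiang, P. Nain, D. Towsley. On the convergence of the TTL approximation for an LRU cache under independent stationary request processes. *ACM TOMPECS* 3, 2018.

[7] J. Zheng, Z. Lu. Event order as a resource for time estimation in experimental non-Markovian dynamics. arXiv:2611.41898, 2026.

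[8] A. R. Barron, T. M. Cover. A bound on the financial value of information. *IEEE Trans. Inf. Theory* 34, 1988.

[9] A. R. Barron, T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37, 1991.

[10] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[11] D. J. Daley, M. Miyazawa. A martingale view of Blackwell's renewal theorem and its extensions to a general counting process. *J. Appl. Probab.* 56, 2019.

[12] D. Blackwell, L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 1962.

## 7 Appendix

### 7.1 Proof of Lemma 2

We treat two kinds of object. The first is a DHR object with the weight $w_i$ of Section 3. The second is an object satisfying (7), with any weight in $[0,1]$. IHR objects satisfy (7) with $\kappa=1$, so this covers Theorems 1 and 3. Constants here may depend on $\kappa$.

**Moments of the weighted count.** Put $Z(t)=\sum_iw_iN_i(t)$ and $\beta=1+t/B$. We claim that
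$$\mathbb E(Z(t)-mt)^4\lesssim(mt\beta)^2+mt\beta^3.\tag{8}$$
Let $\zeta_i=w_i(N_i(t)-\lambda_it)$ and $\mu_i=w_i\lambda_it$. By independence, the left side of (8) is at most $\sum_i\mathbb E\zeta_i^4+3(\sum_i\mathbb E\zeta_i^2)^2$. So it suffices to prove
$$\mathbb E\zeta_i^2\lesssim\mu_i\beta,\qquad\mathbb E\zeta_i^4\lesssim\mu_i\beta^3+\mu_i^2.\tag{9}$$

Starting from a request for $i$, the number of its requests within time $t$, including that one, is dominated by a geometric variable of mean $1/\bar F_i(t)$. Combining this with $k^d\le d\sum_{j\le k}j^{d-1}$ and Campbell's formula gives
$$\mathbb EN_i(t)^d\le d!\,\lambda_it/\bar F_i(t)^{d-1},\qquad d=2,4.\tag{10}$$

*DHR objects.* Assume $w_i>0$, and let $a$ be the infimum of the cold ages. Then $w_i=\bar F_i(a)$, and the hazard is at most $\theta$ beyond $a$. For $t\le B$ this gives $\bar F_i(t)\ge\bar F_i(a+t)\ge e^{-16}w_i$. By (10), $\mathbb E(w_iN_i(t))^d\lesssim\mu_i$. For general $t$, split $(0,t]$ into $\lceil t/B\rceil\le\beta$ equal parts. Convexity gives $\mathbb E(w_iN_i(t))^d\lesssim\beta^{d-1}\mu_i$, which implies (9).

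*Objects satisfying (7).* If $\lambda_it\le1/2$, then $1/\lambda_i\le t+\kappa\bar F_i(t)/\lambda_i$ gives $\bar F_i(t)\ge1/(2\kappa)$. In this case (10) implies (9).

Suppose $\lambda_it>1/2$. Since $e_i'=\eta_ie_i-1$ almost everywhere and $e_i(0)=1/\lambda_i$,
$$N_i(t)-\lambda_it=M(t)+\lambda_i\bigl(e_i(A_i(t+))-e_i(A_i(0+))\bigr),$$
where
$$M(t)=\int_0^t\lambda_ie_i(A_i(v))\,\bigl(dN_i(v)-\lambda_i^*(v)\,dv\bigr).$$
The boundary term is at most $\kappa$ in absolute value. The martingale $M$ has quadratic variation at most $\kappa^2N_i(t)$. Hence $\operatorname{Var}N_i(t)\lesssim\lambda_it$. The Burkholder–Davis–Gundy inequality then gives $\mathbb EM(t)^4\lesssim\mathbb EN_i(t)^2\lesssim(\lambda_it)^2$. This proves (9).

**An entropy estimate.** Let $J$ be an integer random variable with $\mathbb P(J\ne0)\lesssim\alpha$ and $\mathbb E|J|\lesssim b$, where $0<\alpha\le1\le b$. Then
$$H(J)\lesssim\alpha\log(2b/\alpha).\tag{11}$$
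To see this, bound $H(J)$ by the cross entropy with the law that has mass $1-\alpha/2$ at $0$ and mass $\alpha/(4|j|(|j|+1))$ at $j\ne0$. Then use
$$\log(1+|J|)\le\mathbf 1\{J\ne0\}\log(1+b/\alpha)+\alpha|J|/b .$$

**What the message must provide.** Divide time into cells of length $\delta$, with enough cells to cover $[0,T]$. Put $\sigma_0=0$. For each grid index $g\ge1$ we construct a request index $\sigma_g$. For every fixed message, $\sigma_g$ is a stopping time of the identifier sequence. For the true message,
$$N((g-1)\delta)\le\sigma_g\le N((g+1)\delta).\tag{12}$$
Then $\hat t_k=\delta\cdot\#\{g\ge1:\sigma_g\le k-1\}$ depends only on the message and the earlier identifiers. If $T_k\in(a\delta,(a+1)\delta]$, the count lies between $a-1$ and $a+1$ by (12). Hence $|\hat t_k-T_k|\le2\delta$.

If $m<1/B$, take $\delta=BD$, send the number of requests in each cell, and set $\sigma_g=N(g\delta)$. By (11), the cost is $\lesssim\log(2BD)/(BD)\lesssim1/(D\sqrt B)$. From now on assume $m\ge1/B$, and take $\delta=D/m\in[D,B^2]$.

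**Describing the weighted count.** Put $\Phi_g=Z(g\delta)/D-g$. Let $2^\nu$ be the largest power of two not exceeding $\min(D,\sqrt{mB})$. By (8) and stationarity,
$$\mathbb E(\Phi_{g+k}-\Phi_g)^4\lesssim v^2+v^3,\qquad v=\frac kD+\frac{k^2}{mB}.$$
For $k=2^{\nu-d}$ with $0\le d\le\nu$, we have $v\le2^{1-d}$. Therefore
$$\mathbb E(\Phi_{g+k}-\Phi_g)^4\lesssim4^{-d}.\tag{13}$$

Group the cells into blocks of $2^\nu$, and put $\epsilon_d=2^{-d/8}/20$. The first part of the message has two kinds of entry.

- At block endpoints, round $\Phi/\epsilon_0$ to the nearest integer and send the successive differences. By (13) and (11), each has entropy $O(1)$.
- For each dyadic subinterval of a block at depth $d=1,\dots,\nu$, divide the increment of $\Phi$ by $\epsilon_d$ and send the nearest integer $J$.

The nearest integer to $z$ has absolute value at most $16z^4$. So entries of the second kind satisfy $\mathbb P(J\ne0)\le\mathbb E|J|\lesssim2^{-3d/2}$, by (13). By (11), one block costs
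$$\lesssim1+\sum_{d\ge1}2^d(1+d)2^{-3d/2}\lesssim1 .$$
The cost per unit time is $\lesssim1/(2^\nu\delta)\lesssim D^{-2}+1/(D\sqrt B)$.

Every grid point is reached from a block endpoint using at most one dyadic interval of each depth. Hence $\Phi_g$ is recovered with error at most $\sum_{d\ge0}\epsilon_d/2<1/2$. This gives numbers $\hat z_g$ with $|\hat z_g-Z(g\delta)|<D/2$.

**Recovering the indices.** Call $g$ *regular* if $Z$ increases by more than $D/2$ in each of the two adjacent cells. The second part of the message has one integer $J_g$ for each $g$.

- If $g$ is regular, send $J_g=0$. The decoder sets $\sigma_g=\min\{k\ge0:\sum_{j\le k}w_{R_j}\ge\hat z_g\}$. Since $Z((g-1)\delta)<\hat z_g<Z((g+1)\delta)$, (12) holds.
- Otherwise, send $J_g=1+N(g\delta)-\sigma_{g-1}$, which is positive by induction. The decoder sets $\sigma_g=\sigma_{g-1}+J_g-1=N(g\delta)$.

For a fixed message, both rules define stopping times. By (13) with $d=\nu$, we have $\mathbb P(J_g\ne0)\lesssim4^{-\nu}$. By (12), $\mathbb EJ_g\le1+2\delta$. Since $2^\nu\le\delta\le B^2$, (11) bounds the cost of this part per unit time by a constant times
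$$\frac{4^{-\nu}\log(2\delta)}\delta\lesssim\frac{\log(2\delta)}{D^2\delta}+\frac{\log(2\delta)}{BD}\lesssim\frac1{D^2}+\frac1{D\sqrt B}.$$
Subadditivity of entropy completes the proof. ∎

### 7.2 Proof of Corollary 1

We use the following result of [5]. For a fixed catalog and cache size there is a randomized prefetcher whose miss fraction, on every request sequence, is almost surely asymptotically no larger than that of any fixed finite-state prefetcher. A rule that looks only at the last $d$ identifiers is finite-state. By Theorem 1, it suffices to show that such rules approach $h^{OB}$ as $d\to\infty$.

Under the Palm law $\mathbb P^0$, the identifier sequence is stationary. Let $q_k^0$ be its predictive law given $R_1,\dots,R_{k-1}$, and let $q_k^{(d)}$ be its predictive law given the last $d$ of them. Martingale convergence gives
$$\sup_{k>d}\mathbb E^0\|q_k^0-q_k^{(d)}\|_1\to0\qquad(d\to\infty).$$
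By Palm inversion, the law of $(R_k)_{k\ge1}$ under $\mathbb P$ is absolutely continuous with respect to its law under $\mathbb P^0$. The same limit therefore holds under $\mathbb P$. Absolute continuity also gives $\|q_k-q_k^0\|_1\to0$ almost surely, by the Blackwell–Dubins theorem [12].

At request $k$, caching the $B$ largest coordinates of $q_k^{(d)}$ loses at most $2\|q_k-q_k^{(d)}\|_1$ in conditional hit probability relative to OB. Averaging over $k$ and letting $d\to\infty$ proves the claim. ∎
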